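# SHARP JACKSON RATES FOR PARTIALLY MONOTONIC RESPONSE SURFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A function with $r$ bounded derivatives can be approximated by polynomials of degree $n$ with error $O(n^{-r})$. In one variable, DeVore proved that preserving monotonicity does not slow this rate. This paper studies the case in which the monotonic response also depends on other features. With one constrained feature and at least two context features, the exponent $r$ survives if and only if $r\le4$. For every $r\ge7$, the optimal exponent is exactly $r-1+1/r$, whatever the number of context features. With two or more constrained features, a whole derivative is lost: the optimal error has order $n^{-(r-1)}$ for $r\ge7$ in dimension at least five, and for $r\ge18$ in dimension at least three. The upper bounds repair a nearly ordered family of local polynomials using semialgebraic selection and a stable representation of cubic moments. The lower bounds come from explicit response surfaces built on one perfect square.

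## 1 INTRODUCTION

Monotonicity constraints are usually imposed in the expectation that a correct constraint costs no accuracy. Universal approximation theorems support this expectation only in the limit. They do not say whether a constrained model converges as quickly as an unconstrained model with the same basis.

For an input $\mathbf x=(\mathbf x_M,\mathbf x_U)$, a score is partially monotonic if increasing $\mathbf x_M$ never lowers it while the context $\mathbf x_U$ is held fixed. Anonymous (2027) prove that Context-Conditioned Monotonic Response Surface Networks (CMRSN) approximate every continuous score of this kind. Their proof applies a Bernstein operator to monotonic slices and blends the slices with nonnegative context weights. Both steps are positive linear operations, and positive linear polynomial operators cannot converge faster than $n^{-2}$ (Korovkin, 1960). How much further smoothness can a monotonic model exploit?

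Consider a growth chart that gives a child's weight as a function of percentile, age, and height. The surfaces for different percentiles must not cross. Each surface can be fitted accurately by a polynomial, but the fits may cross where the true surfaces nearly touch. Raising one fit to remove a crossing can force the next one upward, so small corrections accumulate. CMRSN repairs scalar coefficients by a cumulative maximum, which does not accumulate error. That repair is unavailable here, because a maximum of polynomials is not a polynomial.

This paper measures the unavoidable accumulation. Its contributions are:

- For one constrained feature, at least two context features, and $r\ge7$, the optimal error is $n^{-(r-1+1/r)+o(1)}$.
- In the same setting, the unconstrained exponent $r$ is attainable exactly when $r\le4$.
- For several constrained features and sufficiently large $r$, adding a linear tilt to an unconstrained approximation is optimal up to a constant factor, already in dimension three.

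## 2 RELATED WORK

**Shape-preserving approximation.** Lorentz & Zeller (1968) proved a first-order Jackson estimate for monotone univariate polynomials, and DeVore (1977) obtained the rate $n^{-r}$ for every $r$. Kopotun et al. (2011; 2019) survey the univariate theory. Constraints on higher derivatives can reduce the rate (Konovalov & Leviatan, 2003). In several variables, simultaneous approximation (Bagby et al., 2002) followed by a linear tilt gives $O(n^{-(r-1)})$. The results below locate the exponent between this baseline and DeVore's.

**Monotonic models.** Lattice models impose linear inequalities on the coefficients of a fixed basis (Gupta et al., 2016), possibly with context-dependent coefficients (Yanagisawa et al., 2022). Noncrossing quantile regression is an instance with one constrained feature (Bondell et al., 2010). Rearrangement restores monotonicity without increasing error, but leaves the original model class (Chernozhukov et al., 2009). Mikulincer & Reichman (2022) bound the size of threshold networks with nonnegative weights. The lower bounds here apply to every monotonic polynomial, however it is parameterized.

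**Tame geometry and positivity.** Replacing a smooth function by Taylor polynomials and then bounding semialgebraic complexity is Yomdin's method (Yomdin & Comte, 2004). Here it is applied to dual certificates. Smooth selection under pointwise convex constraints is studied by Fefferman et al. (2016). Four derivatives also appear in the sum-of-squares lemma of Fefferman & Phong (1978). Neither of these last two results is used below.

## 3 METHOD

### 3.1 Problem setup

Let $d=d_M+d_U$ with $d_M\ge1$, let $\Omega=[-1,1]^d$, and let $r\ge1$ be an integer. The class $\mathcal M_r$ consists of the functions $f\in C^r(\Omega)$ that are nondecreasing in the first $d_M$ coordinates and whose derivatives of order at most $r$ are bounded by one. Let $\mathcal P_n^\uparrow$ be the set of polynomials of degree at most $n$ in each variable that have the same monotonicity on $\Omega$. The quantity of interest is

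$$\mathcal E_n=\sup_{f\in\mathcal M_r}\ \inf_{p\in\mathcal P_n^\uparrow}\ \sup_\Omega|f-p|.\tag{1}$$

Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $d$, $r$, and any auxiliary exponent $\varepsilon$ or derivative order $j$.

### 3.2 Repairing chains of local polynomials

**Local chains.** Suppose $d_M=1$. Sliding a cube of radius $h\approx1/n$ along the constrained axis produces an increasing chain of functions on that cube. Each is within $O(h^r)$ of a polynomial of bounded degree. It suffices to move these polynomials until they also form an increasing chain (Lemma 1).

**Repair on windows.** On a window of length $w$, the chain is within $O(hw^{r-1})$ of a polynomial path, up to additive constants. Dual certificates for polynomial paths can be chosen with a bounded number of oscillations. Consequently, the permanent upward correction is $O(h^r)$ per window, rather than per step of length $h$ (Lemma 2). The total error has order

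$$hw^{r-1}+h^r/w,\tag{2}$$

which becomes $h^{r-1+1/r}$ at $w=h^{1-1/r}$.

**Repair of cubics.** For $r\le4$, a dual certificate is a sequence of moment vectors of degree three. These can be represented by nearly positive functionals that depend on the moments in a Lipschitz manner. The corrections then do not accumulate (Lemmas 3 and 4).

### 3.3 Theoretical guarantees

**Theorem 1 (Sharp rates).**

*(a) Let $d_M=1$ and $\varepsilon>0$. Then $n^{-r}\lesssim\mathcal E_n\lesssim n^{-r+\varepsilon}$ for $r\le4$, and $\mathcal E_n\lesssim n^{-(r-1+1/r)+\varepsilon}$ for $r\ge5$.*

*(b) Let $d\ge3$ and $r\ge5$. Then $\mathcal E_n\gtrsim n^{-(r-\lambda_r)}$, where*

$$\lambda_r=\min\{(r-4)/3,\ 1-1/r\}.$$

*In particular, $\mathcal E_n=n^{-(r-1+1/r)+o(1)}$ when $d_M=1$, $d_U\ge2$, and $r\ge7$.*

*(c) Let $d_M\ge2$. If $d\ge5$ and $r\ge7$, or if $d\ge3$ and $r\ge18$, then $\mathcal E_n\asymp n^{-(r-1)}$.*

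Table 1 summarizes the exponents. The proofs are in Appendix A.

Table 1: Decay exponent of $\mathcal E_n$. Without the constraint, the exponent is $r$.

| $d_M$ | Dimension | Smoothness | Exponent |
|---|---|---|---|
| $1$ | $d=1$ | all $r$ | $r$ (DeVore, 1977) |
| $1$ | all $d$ | $r\le4$ | $r$ |
| $1$ | $d\ge3$ | $r=5$ | between $21/5$ and $14/3$ |
| $1$ | $d\ge3$ | $r=6$ | between $31/6$ and $16/3$ |
| $1$ | $d\ge3$ | $r\ge7$ | $r-1+1/r$ |
| $\ge2$ | $d\ge5$ | $r\ge7$ | $r-1$ |
| $\ge2$ | $d=3,4$ | $r\ge18$ | $r-1$ |

## 4 HARD RESPONSE SURFACES

### 4.1 Setup

Put $Q(\xi,y)=y^2+(\xi y+1)^2$ and $A(\xi)=2\xi/(1+\xi^2)$. All three constructions use the identity

$$Q+2\sigma y+\frac{2\xi\sigma+\sigma^2-1}{1+\xi^2}=\frac{\big((1+\xi^2)y+\xi+\sigma\big)^2}{1+\xi^2}\ge0.\tag{3}$$

At $\sigma=\pm1$, it gives $Q\pm2y\pm A\ge0$. The polynomial part $Q\pm2y$ equals $1$ on the line $y=0$, but equals $-1$ at $(\xi,y)=(\pm1,\mp1)$. The rational term is therefore needed for nonnegativity. It will vary on a scale $\ell$ slightly below $1/n$, where a bounded polynomial of degree $n$ cannot follow it.

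### 4.2 One constrained feature

Let $x$ be constrained and let $u,v$ be two other coordinates. Set

$$w=\ell^{\lambda_r},\quad \eta=\frac{\ell^r}{w},\quad \xi=\frac u\ell,\quad y=\frac v{\ell w},\quad \sigma(x)=\sqrt2\sin(x/w).$$

Define $f$ by $f(0,u,v)=0$ and

$$\partial_xf=\eta\left[Q+\frac1{10}+2\sigma\,\frac{\sin(\ell y)}\ell+\frac{2\xi\sigma+\sigma^2-1}{1+\xi^2}\right].\tag{4}$$

Both $\sigma$ and $\sigma^2-1$ have mean zero, so the rational term does not accumulate in $f$. A polynomial approximation must instead make an upward correction in every period.

### 4.3 Several constrained features

Write $x_1=t+s$ and $x_2=t-s$. Monotonicity in both coordinates means $(\partial_t\pm\partial_s)f\ge0$. Put $\eta=\ell^{r-1}$. Take polynomials $K_\pm$ that do not involve $t$ and whose sum does not involve $s$, and define

$$p_0=\frac\eta2\left[t(K_++K_-)+\int_0^s(K_+-K_-)\,ds\right],\qquad f=p_0+\rho.\tag{5}$$

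Then $(\partial_t\pm\partial_s)p_0=\eta K_\pm$.

**Five variables.** With further coordinates $u,v,v'$, set $\xi=u/\ell$, $y=v/\ell^2$, and $y'=v'/\ell^2$. Take

$$K_\pm=Q\pm2y+\ell^{-2}\big[y'^2+1\pm2y'(1-s^2/2)\big],\qquad \rho=\ell^r\sin(s/\ell)A(\xi).\tag{6}$$

**Three variables.** With one further coordinate $v$, set $\xi=s/\ell$, $z=v/\ell^2$, and $y=\ell^{-5/4}(z^2-1)$. Take

$$K_\pm=\ell^{-19/4}(z\mp1)^4(1+z^2)+\frac{11}{10}\pm\big[z(Q-1)+2y\big],\qquad \rho=\ell^r\log(1+\xi^2).\tag{7}$$

## 5 CONCLUSION

A correct monotonicity constraint can slow polynomial approximation once context is present. For sufficiently smooth targets in dimension at least three, the cost is exactly $1-1/r$ derivatives for one constrained feature and exactly one derivative for several.

The exact exponent is not determined for cases outside Table 1, notably $d=2$ with large $r$, or for its rows $r=5,6$. The factor $n^\varepsilon$ may be removable. The lower bounds are worst-case bounds over $\mathcal M_r$ for polynomial scores, so they do not cover neural context encoders. The polynomials in the upper bounds need not have ordered Bernstein coefficients at the same degree.

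## A THEORETICAL GUARANTEES AND PROOFS

Besides finite-dimensional convexity, the proofs use three standard facts.

- **Bernstein's inequality.** For a polynomial of degree at most $n$ on $[-a,a]$, the derivative on $[-a/2,a/2]$ is bounded by $2n/a$ times the supremum norm. Applying linear functionals extends this to values in a normed space.
- **Simultaneous approximation.** For $f\in\mathcal M_r$, some polynomial of degree at most $n$ satisfies $\|f-p\|_{C^1(\Omega)}\lesssim n^{1-r}$ (Bagby et al., 2002).
- **Uniform semialgebraic selection.** A semialgebraic family of nonempty sets, indexed by $(a,x)\in\mathbb R^k\times\mathbb R$, has a semialgebraic selection. For each $a$, after deleting boundedly many values of $x$, every coordinate of the selection is $C^1$ and monotone on each remaining interval. The bound does not depend on $a$. This is definable choice together with $C^1$ cell decomposition (van den Dries, 1998, Chapters 3, 6, and 7).

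### A.1 From increasing chains to polynomials

Appendices A.1–A.3 assume $d_M=1$. Replace $f\in\mathcal M_r$ by $f(x,\cos\varphi_1,\ldots,\cos\varphi_{d-1})$. Extend it in $x$ to $\mathbb R$, preserving periodicity and a bounded $C^r$ norm. The extension need only be monotone for $|x|\le1$.

For small $h>0$ and a base point $\varphi^0$, put

$$f_x(z)=f\big((x,\varphi^0)+hz\big).$$

Functions of $z$ are ordered pointwise on $B=[-1,1]^d$. The symbol $\|\cdot\|$ denotes the supremum norm on $B$, or its dual norm. The path $x\mapsto f_x$ is nondecreasing for $|x|\le1-h$.

For a polynomial space $V$ containing the constants, let $\mathcal C=\{q\in V:q\ge0\text{ on }B\}$. Every element of the dual cone $\mathcal C^*$ is represented by a nonnegative measure on $B$.

**Lemma 1 (Reduction to chains).** *Fix a finite-dimensional polynomial space $V$. Let $h\le H\le1/10$ and $E\le1$. Suppose that for each $\varphi^0$ there is a nondecreasing path $\Pi_x\in V$, defined for $|x|\le1-H$, with $\|\Pi_x-f_x\|\le E$. Then, for every $j>d+2$, the distance from the original target to $\mathcal P_n^\uparrow$ is*

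$$\lesssim E+H^r+h^{-j}n^{d+2-j}.\tag{8}$$

*Proof.* Let $\omega$ be a smooth probability density supported in $(-1,1)$. For $|x|\le1-2H$ and $|\varphi-\varphi^0|_\infty\le h$, define

$$g_{\varphi^0}(x,\varphi)=\int\omega(z_1)\,\Pi_{x-hz_1}\!\left(z_1,\frac{\varphi-\varphi^0}h\right)dz_1.$$

This function is nondecreasing in $x$. It is within $E$ of $f$, because replacing $\Pi$ by $f$ in the integral gives exactly $f(x,\varphi)$. After the substitution $x'=x-hz_1$, derivatives fall only on $\omega$ and on bounded polynomials in $V$. Its derivatives of order $j$ are therefore $O(h^{-j})$.

Combine these functions using a smooth, nonnegative, periodic partition of unity in $\varphi$ at scale $h$. The result $g$ has the same three properties.

To reach the endpoints in $x$, let $\bar f$ be the convolution of $f$ at scale $h$ with a smooth compactly supported kernel that reproduces polynomials of degree below $r$. Then $|\bar f-f|\lesssim h^r$ and $|\partial_x(\bar f-f)|\lesssim h^{r-1}$. Take a cutoff $\chi(x)\in[0,1]$ at scale $H$ that equals one for $|x|\le1-4H$ and zero for $|x|\ge1-3H$.

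The derivative of $\chi g+(1-\chi)\bar f$ is nonnegative for $|x|\le1-4H$. On the rest of $[-1,1]$, it is at least $-C(E+H^r)/H$. Add a nondecreasing function of $x$, smooth at scale $H$ and of size $O(E+H^r)$, whose slope cancels this defect. Average over the sign changes of the $\varphi_i$. The resulting function $\tilde g$ is monotone in $x$, even in every $\varphi_i$, within $O(E+H^r)$ of $f$, and has $C^j$ norm $O(h^{-j})$.

The Fourier coefficient of $\tilde g(\cos\vartheta,\varphi)$ at frequency $k$ is $O(h^{-j}|k|^{-j})$. Truncation to $|k|_\infty\le n$ gives a polynomial in the original variables. The Chebyshev polynomial of degree $k_1$ has derivative at most $k_1^2$, so the errors in the value and in $\partial_x$ are $O(h^{-j}n^{d+2-j})$. Adding a multiple of $x$ of this size restores monotonicity. □

### A.2 Repair at arbitrary smoothness

**Lemma 2 (Window repair).** *For $r\ge3$, the hypothesis of Lemma 1 holds with $H=h$ and $E\lesssim h^{r-1+1/r}$.*

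*Proof.* Let $V$ consist of the polynomials of total degree below $r$. Let $F(x)$ be the $L^2(B)$ projection of $f_x$ onto $V$, and put $\rho_x=f_x-F(x)$ and $\gamma=F'$. Taylor's theorem gives

$$\|\rho_x\|_{C^1(B)}\lesssim h^r,\qquad \|\partial_x\rho_x\|\lesssim h^{r-1}.\tag{9}$$

Set $w=h^{1-1/r}$, and fix an interval $I\subset[-1+h,1-h]$ of length at most $w$. The path $\gamma^\circ(x)=\gamma(x)-\partial_xf_x(0)$ differs from $\gamma(x)$ by a constant function of $z$. Its derivative of order $r-2$ is $O(h)$, because $\partial_x^{r-1}f$ is Lipschitz. Hence there is a polynomial path $G:I\to V$ of degree at most $r-3$ such that

$$\|\gamma^\circ-G\|\le\theta,\qquad \gamma\ge-\theta,\qquad \theta=Chw^{r-2}.\tag{10}$$

The second inequality uses Eq. (9) and $w\ge h$.

Let $\mathcal Q$ be the convex set of integrable paths $q:I\to\mathcal C$ with $\int_I\|q-\gamma\|\le6\theta w$. Put $\mathcal S=\{\int_Iq:q\in\mathcal Q\}+\mathcal C$. The main step is to show that

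$$\int_I\gamma+2C_0h^r\in\mathcal S\tag{11}$$

for a constant $C_0=C_0(d,r)$.

Let $\beta(x)=\theta+\min_B\gamma(x)\ge0$. If $\int_I\beta>\theta w$, then

$$q=\gamma+\theta-\frac{\theta w}{\int_I\beta}\,\beta$$

belongs to $\mathcal Q$ and satisfies $\int_Iq\le\int_I\gamma$. This proves Eq. (11) in that case. Assume from now on that $\int_I\beta\le\theta w$.

*A pointwise game.* Fix a probability measure $m$ on $B$. For each $x$, take a saddle point $(\zeta_x,\nu_x)$ of

$$\min_{\zeta\in V,\ \|\zeta\|\le\theta}\ \max_\nu\ \langle m-\nu,\ G(x)+\zeta\rangle,$$

where $\nu$ ranges over probability measures on $B$. A saddle point exists by the finite-dimensional minimax theorem. By Carathéodory's theorem, $\nu_x$ may have at most $\dim V+1$ atoms.

The saddle conditions are semialgebraic in $\zeta_x$, the atoms and their weights, $x$, $\theta$, the coefficients of $G$, and the moments of $m$. Uniform selection therefore applies. It splits $I$ into $O(1)$ pieces on which the weights and atom coordinates are $C^1$ and monotone.

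Consider an atom $z(x)$ with weight $a(x)$ on one piece. Integration by parts gives

$$\int a\,(\partial_x\rho_x)(z)\,dx=\big[a\rho_x(z)\big]-\int a'\rho_x(z)\,dx-\int a\,z'\cdot\nabla\rho_x(z)\,dx.$$

Both $a$ and $z$ have variation $O(1)$, so Eq. (9) bounds this expression by $O(h^r)$. Since $\gamma=\partial_xf_x-\partial_x\rho_x$ and $\partial_xf_x\ge0$, it follows that

$$\int_I\langle\nu_x,\gamma(x)\rangle\,dx\ge-C_0h^r.\tag{12}$$

Define $q_m(x)=G(x)+\zeta_x-\min_B(G(x)+\zeta_x)\in\mathcal C$. By Eq. (10), it is within $4\theta$ of $\gamma-\min_B\gamma$. Thus $\|q_m-\gamma\|\le5\theta+\beta$, and $q_m\in\mathcal Q$. Comparing $\zeta_x$ with the admissible choice $\gamma^\circ-G$ gives

$$\langle m,q_m\rangle=\langle m-\nu_x,G+\zeta_x\rangle\le\langle m-\nu_x,\gamma^\circ\rangle=\langle m-\nu_x,\gamma\rangle.$$

Together with Eq. (12), this yields

$$\Big\langle m,\int_Iq_m\Big\rangle\le\Big\langle m,\int_I\gamma+C_0h^r\Big\rangle.\tag{13}$$

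*Separation.* A nonzero functional bounded below on $\mathcal S$ is nonnegative on $\mathcal C$, so it is a positive multiple of a probability measure. By Eq. (13), no such functional strictly separates $\int_I\gamma+C_0h^r$ from $\mathcal S$. That point is therefore in the closure of $\mathcal S$. Choose an element of $\mathcal S$ within distance $C_0h^r$ of it. This element lies below $\int_I\gamma+2C_0h^r$, which proves Eq. (11).

*Concatenation.* Write $\int_I\gamma+2C_0h^r=\int_Iq+c$ with $q\in\mathcal Q$ and $c\in\mathcal C$. Then $\|c\|\lesssim\theta w$. The velocity $q+c/|I|$ is nonnegative, differs from $\gamma$ by $O(\theta w)$ in $L^1(I)$, and has integral exactly $\int_I\gamma+2C_0h^r$.

Partition $[-1+h,1-h]$ into $O(1/w)$ such intervals and integrate these velocities starting from $F(-1+h)$. The resulting path $\Pi$ is nondecreasing, and

$$\|\Pi_x-f_x\|\lesssim\theta w+h^r/w\lesssim h^{r-1+1/r}.\qquad\square$$

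### A.3 Repair up to four derivatives

Let $V$ be the space of polynomials of total degree at most three. Put $L=\log(1/h)$ and

$$\|\psi\|_*=\max_{j\le3}\ \sup_{z\in\mathbb R^d}\frac{|D^j\psi(z)|}{(1+|z|)^4}.$$

**Lemma 3 (Stable representation of cubic moments).** *For sufficiently small $h$, each $m\in\operatorname{int}\mathcal C^*\cup\{0\}$ can be assigned a linear functional $\Lambda_m$ on the $C^3$ functions with $\|\psi\|_*<\infty$ so that $\Lambda_0=0$ and:*

*(i) $|\Lambda_m\psi-\langle m,\psi\rangle|\lesssim h^8\|m\|\|\psi\|$ for $\psi\in V$;*

*(ii) $\Lambda_m\psi\ge-h^8\|m\|\sup|\psi|$ if $\psi$ is bounded and is nonnegative for $|z|\le L^8$;*

*(iii) $|\Lambda_m\psi-\Lambda_{m'}\psi|\le L^{O(1)}\|m-m'\|\|\psi\|_*$.*

*Proof.* Represent $m$ by a measure of mass $a=\|m\|$. Let $b$ be the mean of the normalized measure and $X$ the corresponding centered random vector, so $|X|\lesssim1$. The covariance $\Sigma\succ0$ and the tensor $T=\mathbb EX^{\otimes3}$ depend only on $m$.

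For $0<\tau\le1$, put $P=\Sigma(\Sigma+\tau I)^{-1}$ and $U=I-P$. Then

$$\tau P\preceq\Sigma,\qquad U\Sigma U\preceq\tau I,\qquad P^{-1}U\Sigma U\preceq\tau I.\tag{14}$$

Let $\pi$ be the measure $d\tau/\tau$ on $[h^8,1)$ plus a unit atom at $1$. Define

$$S_\tau=\begin{cases}6(I\otimes U\otimes U)T,&\tau<1,\\ (I\otimes I\otimes(3I-2P))T,&\tau=1,\end{cases}\qquad T_\tau=(P\otimes P\otimes I)S_\tau.$$

Eq. (14) gives $|S_\tau|\lesssim\tau$.

Consider $W_\tau=(P\otimes P\otimes(3I-2P))T$. Since $-\tau\partial_\tau P=PU$, the following identities hold after symmetrization:

$$-\tau\partial_\tau W_\tau=T_\tau\quad(\tau<1),\qquad W_1=T_1,\qquad T-W_\tau=(U\otimes U\otimes(3I-2U))T.$$

The last tensor is $O(\tau)$. Hence

$$\operatorname{Sym}\int T_\tau\,d\pi=T+O(h^8).\tag{15}$$

Put $R=L^6$, $\tilde\psi(y)=\psi(b+Ry)$, and $Y\sim N(0,P)$. Define

$$J_\tau\psi=\mathbb E\Big[L^4\tau\,\tilde\psi(Y)+\frac16\sum_{i,j,k}(S_\tau)_{ijk}(Y_iY_j-P_{ij})\,\partial_k\tilde\psi(Y)\Big].\tag{16}$$

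Two Gaussian integrations by parts identify the second term with $\frac16\mathbb E\,D^3\tilde\psi(Y)[T_\tau]$. Next set

$$\alpha=L^4R^{-3}\int\tau\,d\pi,\qquad (1-\alpha)\Sigma_0=\Sigma-L^4R^{-1}\int\tau P\,d\pi.$$

The measure $\pi$ has mass $8L+1$. For small $h$, we therefore have $\alpha<1/2$, and $\Sigma_0\succ0$ by Eq. (14). With $Y^0\sim N(0,\Sigma_0)$, define

$$\Lambda_m\psi=a\Big[(1-\alpha)\,\mathbb E\psi(b+Y^0)+R^{-3}\int J_\tau\psi\,d\pi\Big].$$

*Property (i).* The terms without derivatives form a Gaussian mixture with mean $b$, covariance $\Sigma$, and zero central third moment. On a cubic, the remaining terms contribute $\frac a6D^3\psi[\int T_\tau\,d\pi]$. Apply Eq. (15).

*Property (ii).* Write $Y=P^{1/2}Z$ with $Z$ standard Gaussian. Integration by parts gives

$$J_\tau\psi=\mathbb E\big[\tilde\psi(P^{1/2}Z)\,(L^4\tau+\mathcal H_\tau(Z))\big],$$

where $\mathcal H_\tau$ is the cubic Hermite polynomial with coefficient tensor $\frac16(P^{1/2}\otimes P^{1/2}\otimes P^{-1/2})S_\tau$. For $\tau<1$, Cauchy–Schwarz and Eq. (14) bound this tensor by a constant times

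$$\big(\mathbb E|UX|^2\;\mathbb E|P^{-1/2}UX|^2\big)^{1/2}\lesssim\tau.$$

The bound $O(\tau)$ also holds at $\tau=1$, since then $P^{-1}\Sigma=\Sigma+I$. Thus $L^4\tau+\mathcal H_\tau(Z)\ge0$ for $|Z|\le L$. On this event, every evaluation point, including $b+\Sigma_0^{1/2}Z$, lies in $|z|\le L^8$. The complementary event contributes at most $aL^{O(1)}e^{-L^2/4}\sup|\psi|$, which is below $ah^8\sup|\psi|$.

*Property (iii).* Differentiate along a segment in $\operatorname{int}\mathcal C^*$, denoting derivatives by dots. The quantities $b,\Sigma,T$ are polynomials in the bounded vector $m/a$, so

$$|\dot a|+a\big(|\dot b|+|\dot\Sigma|+|\dot T|\big)\lesssim\|\dot m\|.$$

Moreover, $\dot P=-\dot U=U\dot\Sigma U/\tau$. The rightmost factor $U$ and the estimate $|(I\otimes U\otimes U)T|\lesssim\tau$ give $|\dot S_\tau|\lesssim|\dot\Sigma|+|\dot T|$.

Changing a Gaussian covariance changes $\mathbb E\phi(Y)$ at rate $\frac12\mathbb E\operatorname{tr}(\dot P\,D^2\phi(Y))$. When Eq. (16) is differentiated, at most three derivatives of $\psi$ occur. Each $\dot P$ outside $\dot S_\tau$ is multiplied by $L^4\tau$ or by $S_\tau$, which cancels its factor $1/\tau$. Also $|\dot\Sigma_0|\le L^{O(1)}|\dot\Sigma|$. The derivative of $\Lambda_m\psi$ is therefore at most $L^{O(1)}\|\dot m\|\|\psi\|_*$. Integrating proves (iii), and homogeneity covers $m'=0$. □

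**Lemma 4 (Repair without accumulation).** *For $r\le4$, the hypothesis of Lemma 1 holds with $H=hL^8$ and $E=h^rL^{O(1)}$.*

*Proof.* For $r\le2$, use multilinear interpolation at the vertices of $B$. It preserves order and has error $O(h^r)$.

For $r=3,4$, take a grid $x_0<\cdots<x_N$ of $[-1+H,1-H]$ with mesh at most $h^4$ and $N\lesssim h^{-4}$. Let $F_j\in V$ be the Taylor polynomial of $f_{x_j}$ at zero of degree $r-1$. The remainder $\rho_j=f_{x_j}-F_j$ satisfies $\|\rho_j\|_*\lesssim h^r$. It suffices to find $\Pi_0\le\cdots\le\Pi_N$ in $V$ with $\|\Pi_j-F_j\|\le E$ and extend it as a step function.

Suppose no such chain exists. Strictly separate the compact set of possible increments from $\mathcal C^N$. This gives $m_1,\ldots,m_N\in\mathcal C^*$ with

$$\sum_{j=1}^N\langle m_j,F_j-F_{j-1}\rangle<-ED,\qquad D=\sum_{j=0}^N\|m_j-m_{j+1}\|,\tag{17}$$

where $m_0=m_{N+1}=0$. After a small perturbation, $m_1,\ldots,m_N$ are interior points. Each has norm at most $D$.

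The difference $f_{x_j}-f_{x_{j-1}}$ is bounded, and it is nonnegative for $|z|\le L^8$. Properties (i) and (ii), summation by parts, and property (iii) give

$$\begin{aligned}\sum_{j=1}^N\langle m_j,F_j-F_{j-1}\rangle&\ge-\sum_{j=1}^N\Lambda_{m_j}(\rho_j-\rho_{j-1})-O(Nh^8D)\\&=-\sum_{j=0}^N(\Lambda_{m_j}-\Lambda_{m_{j+1}})\rho_j-O(h^4D)\\&\ge-h^rL^{O(1)}D.\end{aligned}$$

This contradicts Eq. (17) when $E=h^rL^C$ with $C$ sufficiently large. □

### A.4 Lower bound with one constrained feature

**Proposition 1.** *Let $r\ge5$ and $\ell=1/(100n)$, with $n$ sufficiently large. The function in Eq. (4) is nondecreasing in $x$ and has $C^r$ norm $O(1)$. If $p$ is nondecreasing in $x$ and is a polynomial of degree at most $n$ in each of $u,v$, then $\sup|p-f|>\eta/100$. No regularity of $p$ in $x$ is required.*

*Proof.* For $|y|\le4$, the bracket in Eq. (4) equals the expression in Eq. (3) plus $1/10+O(\ell^2)$. For $|y|\ge4$, it is at least $y^2-3|y|-3>0$. Hence $f$ is nondecreasing in $x$.

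The function $f$ has three parts:

- The polynomial $\eta x(Q+1/10)$ has coefficients $O(\ell^{r-4}w^{-3})$.
- The integrated sine term has amplitude $O(\ell^{r-1})$ and varies at scale $w$, so its $C^r$ norm is $O(\ell^{r-1}w^{-r})$.
- The integrated rational term has amplitude $O(\eta w)=O(\ell^r)$ and varies at scales at least $\ell$.

The definition of $\lambda_r$ makes all three $C^r$ norms bounded.

Suppose $\sup|p-f|\le\eta/100$. Let $S(v)$ be the Taylor polynomial of degree $n$ of $\ell^{-1}\sin(v/w)$. Its error on $[-1,1]$ is superpolynomially small, because $nw\to\infty$. Set

$$e=p-\eta x(Q+1/10)-2\eta S(v)\int_0^x\sigma.$$

For large $n$, we have $|e|\le\eta/50$, and $e$ has degree at most $n$ in each of $u,v$.

Put $x_j=j\pi w$ and $N=\lfloor1/(\pi w)\rfloor$. For $0\le j<N$, let $\Delta_j(u,v)=e(x_{j+1},u,v)-e(x_j,u,v)$. Monotonicity of $p$ implies

$$\Delta_j(u,v)\ge-\pi w\eta\Big[Q+\frac1{10}+(-1)^j\frac{4\sqrt2}\pi S(v)\Big].\tag{18}$$

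At $v=0$, this gives $\Delta_j(u,0)\ge-1.1\pi w\eta$. Telescoping gives $\sum_j\Delta_j(u,0)\le\eta/25$. Consequently,

$$\sum_j|\Delta_j(u,0)|\le3\eta\qquad\text{for all }|u|\le1.$$

Apply Bernstein's inequality to this vector of polynomials, using the sum of absolute values as the norm. For either sign,

$$\sum_j|\Delta_j(\pm\ell,0)-\Delta_j(0,0)|\le0.06\eta.\tag{19}$$

Now evaluate Eq. (18) at $\xi=(-1)^j$ and $y=-(-1)^j$. There $Q=1$ and $S(v)=y+o(1)$, so $\Delta_j\ge0.6\pi w\eta$. By Bernstein's inequality, moving $v$ to zero changes $\Delta_j$ by at most $\ell w\cdot2n\cdot\eta/25<0.001w\eta$. Using Eq. (19) for both signs gives

$$\sum_j\Delta_j(0,0)\ge N(0.6\pi-0.001)w\eta-0.12\eta>0.4\eta$$

for large $n$. This contradicts the telescoping bound $\eta/25$. □

### A.5 Lower bounds with two constrained features

**Proposition 2.** *Use Eq. (6) with $r\ge7$, or Eq. (7) with $r\ge18$. Let $\ell=\delta/n$ for a sufficiently small constant $\delta>0$. For large $n$, the function in Eq. (5) is nondecreasing in $x_1,x_2$ and has $C^r$ norm $O(1)$. Every polynomial of coordinate degree at most $n$ with this monotonicity has error greater than $\delta\eta$.*

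*Proof.* In both cases, $\rho$ has bounded $C^r$ norm and $\sup|\rho|=o(\eta)$. The coefficients of $p_0$ are $O(\ell^{r-7})$ for Eq. (6) and $O(\ell^{r-1-19/4-12})$ for Eq. (7). They are bounded in the stated ranges.

*Monotonicity in five variables.* The square bracket in Eq. (6) is at least $s^2-s^4/4\ge3s^2/4$. Since $Q\pm2y\pm A\ge0$ and $|A|\le1$,

$$\eta^{-1}(\partial_t\pm\partial_s)f=K_\pm\pm A\cos(s/\ell)\ge\frac{3s^2}{4\ell^2}-\big(1-\cos(s/\ell)\big)\ge0.$$

*Monotonicity in three variables.* Put $N_\pm=Q\pm2y\pm A\ge0$. Then

$$\eta^{-1}(\partial_t\pm\partial_s)f=\ell^{-19/4}(z\mp1)^4(1+z^2)+\frac1{10}+N_\pm+(\pm z-1)(Q-1).$$

The inequality $y^2\le Q$ gives $Q\le N_\pm+2\sqrt Q+1$, and hence $|Q-1|\le2N_\pm+6$. If $|z\mp1|\le1/60$, the two middle terms absorb the last term. Otherwise, the first term is $\gtrsim\ell^{-19/4}(1+z^2)^3$, whereas the last is $O(\ell^{-9/2}(1+|z|)^5)$. The sum is nonnegative for small $\ell$.

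*The obstruction.* Call $v,v'$ the auxiliary coordinates in Eq. (6), and call $v$ the auxiliary coordinate in Eq. (7). In Eq. (6), evaluate at $s=0$ throughout this paragraph. Auxiliary coordinates of size at most $2\ell^2$ can be chosen so that

$$K_\pm\le1.1\quad\text{for any given }\xi,\qquad\qquad K_\pm\le-0.8\quad\text{for }\xi=\pm1.\tag{20}$$

For the first inequality take $y=0$, and for the second take $y=\mp1$. In Eq. (6), also take $y'=\mp1$. In Eq. (7), choose the corresponding root $z$ near $\pm1$; the first term of $K_\pm$ is then $O(\ell^{1/4})$.

Suppose a monotonic polynomial $p$ has error at most $\delta\eta$. Then $e=p-p_0$ satisfies $|e|\le2\delta\eta$. For $|s|\le1/2$, put $\bar e=\int_{-1/2}^{1/2}e\,dt$. This polynomial has degree at most $2n$ in $s$. Averaging the monotonicity inequalities gives

$$\pm\partial_s\bar e\ge-\eta K_\pm-4\delta\eta.\tag{21}$$

For $|s|\le1/4$, apply Bernstein's inequality once in $s$ and once in an auxiliary coordinate. Moving the auxiliary coordinates to zero changes $\partial_s\bar e$ by $O(n^2\ell^2\delta\eta)=O(\delta^3\eta)$.

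Let $\Psi$ be the resulting univariate polynomial: $\Psi(u)=\partial_s\bar e(0,u,0,0)$ in five variables, and $\Psi(s)=\partial_s\bar e(s,0)$ in three. For small $\delta$, Eqs. (20) and (21) imply

$$|\Psi|\le2\eta\ \text{ on }[-1/4,1/4],\qquad \Psi(\ell)-\Psi(-\ell)\ge\eta.$$

Bernstein's inequality bounds the last difference by $O(n\ell\eta)=O(\delta\eta)$, a contradiction. □

### A.6 Proof of Theorem 1

For the upper bounds in (a), take $h=n^{-1+\varepsilon'}$ with $\varepsilon'>0$ small in terms of $\varepsilon$ and $r$. Choose $j$ large enough that the last term in Eq. (8) is at most $n^{-r}$. Lemmas 1, 2, and 4 give the stated rates. For the lower bound, use a constant multiple of $x+(4n)^{-r}\sin(4nx)$. It is monotone, and its oscillating part has at least $n+2$ alternating extrema for large $n$.

Propositions 1 and 2 give the lower bounds in (b) and (c) after division by a constant. Additional coordinates are handled by restricting an approximant to a slice. If any of $u,v,v'$ must also be constrained, add a sufficiently large constant multiple of that coordinate to $f$ before normalizing. Subtracting the same linear term from an approximant preserves the monotonicity that the propositions use. Since $\mathcal E_n$ is nonincreasing, lower bounds for large $n$ extend to all $n$.

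Finally, choose a polynomial $p$ with $\|f-p\|_{C^1(\Omega)}\le Cn^{1-r}$. Then

$$p+Cn^{1-r}\sum_{i=1}^{d_M}x_i\in\mathcal P_n^\uparrow$$

has error $O(n^{1-r})$, which proves the upper bound in (c). □
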